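# How far does a local deconvolution network see? Sharp effective receptive fields for wide Gaussian blurs

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Do, Pauwels and Weiss (2026) model a convolutional inverse problem solver as a linear pre-inverse followed by the best local, translation equivariant map, the LE-MMSE estimator. We determine what the pre-inverse can achieve for a Gaussian blur of width $s\to\infty$. Images are periodic, bounded and sufficiently large. The patch radius $r$, the inverse noise level and the inverse regularization parameter are at most polynomial in $s$.

Uniformly over datasets, each standard pre-inverse acts as a change of radius, up to an explicit margin. The pseudo-inverse replaces $r$ by $r-s^2\ln4$. The adjoint and the Tikhonov inverse replace it by a radius close to $2s\sqrt r$ when $1\ll r\ll s^2$. No linear pre-inverse can guarantee more than $s^{1+o(1)}(r+1)$, and a wider blur attains this order when $r$ is at least a fixed power of $s$.

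The gain of the adjoint and Tikhonov inverses is unstable. For a one-image dataset and $r=\lfloor s^\beta\rfloor$, $0<\beta<2$, we find the exact asymptotic trade-off between the Lipschitz constant of a network and its distance to the LE-MMSE estimator. Agreement at 25 dB requires a Lipschitz constant above $(s^2/r)^{0.96r}$.

## 1. Introduction

Let $x\in[0,1]^N$ be an image on the periodic grid $\mathbb Z_L^2$, with $N=L^2$. Let $a_t[k]\propto e^{-k^2/2t^2}$ be the sampled Gaussian on $\mathbb Z$ with unit sum, and let $A_t$ be the circular convolution with $a_t\otimes a_t$. We study the deconvolution problem
$$y=Ax+e,\qquad A=A_s,\qquad e\sim\mathcal N(0,\sigma^2I).$$

A common solver applies a linear *pre-inverse* $B$ and then a convolutional network. With $\omega_r=\{k\in\mathbb Z^2:|k|_\infty\le r\}$, its output has the form
$$\phi_f(By)[n]=f\big((By)[n+\omega_r]\big).$$
The choice $B=I$ is called physics-agnostic. The usual physics-aware choices are $A^+=A^{-1}$, $A^\top=A$ and $B_\lambda=(A^2+\lambda I)^{-1}A$.

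**Risk of the local estimator.**

**Definition 1.1.** Let $x$ be uniform on a finite dataset $\mathcal D\subset[0,1]^N$, and set
$$\mathcal R_B(r)=\min_{f\text{ measurable}}\ \tfrac1N\,\mathbb E\|\phi_f(By)-x\|^2 .$$
The minimizing estimator $\hat x(y)$ is the LE-MMSE estimator. For $B=I$ we allow real radii. A negative radius gives an empty patch, so the risk is that of the best constant.

**Definition 1.2 (Regime).** Fix $K\ge2$ and $0<\eta<1/4$. Throughout, $s$ is sufficiently large, $r$ is an integer, and
$$0\le r\le s^K,\qquad \sigma,\lambda\in[s^{-K},1],\qquad L\ge s^{6K}.$$
A quantity is *negligible*, and is written $\varepsilon$, if it is $O(s^{-m})$ for every $m$, uniformly in these parameters and in the dataset.

Define
$$\rho_t(r)=t^2\operatorname{arcosh}\big(2e^{(r+1/2)/t^2}-1\big).$$
This is asymptotic to $2t\sqrt r$ for $1\ll r\ll t^2$, and equals $r+t^2\ln4+o(t^2)$ for $r\gg t^2$.

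*Table 1. A patch of $By$ of radius $r$ is worth a patch of $y$ of radius $\rho\pm\Delta$ (Theorem 3.1).*

| Pre-inverse $B$ | Effective radius $\rho$ | Margin $\Delta$ |
|---|---|---|
| $A^+$ | $r-s^2\ln4$ | $s^{2/3+\eta}$ |
| $A^\top$ | $\rho_s(r)$ | $s^{1+\eta}$ |
| $B_\lambda$ | $\rho_s(r)$ | $s^{1+\eta}$ |

**Related works.** Kamb and Ganguli (2025) gave a closed form for the optimal local equivariant denoiser. Nguyen et al. (2026) extended it to inverse problems and measured an agreement of about 25 dB or more with trained networks. Their Section 3.5 argues informally that $A^+$ suits deconvolution poorly and suggests a regularized inverse, a design already used by Schuler et al. (2013). They give no risk bounds, and we know of no earlier dataset-uniform comparison of these pre-inverses. General accuracy–stability trade-offs are due to Gottschling et al. (2025). Ours concerns the noise-averaged risk and has matching upper and lower bounds.

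Several tools are borrowed.

- Appendix A is an approximate version of the comparison of linear normal experiments (Hansen and Torgersen, 1974).
- The Hankel operator in Appendix B.1 is that of the Geronimo–Case–Borodin–Okounkov identity; see Basor and Widom (2000). The threshold is of the type found by Gross and Witten (1980).
- Gaussian translates are linked to Stieltjes–Wigert polynomials (Karabulut, 2006). To leading order, $\rho_t$ is the known edge of the associated matrix model (Mariño, 2004).
- The operator in Appendix B.2 is partially solvable in the sense of Wiegmann and Zabrodin (1995). We use it as Slepian (1978) used a commuting tridiagonal matrix.
- Appendix C.1 combines the index function of communication complexity with the channel capacity argument of Price and Woodruff (2011).

**Contributions.** In the regime of Definition 1.2:

1. We show that the noise term proposed by Nguyen et al. cannot distinguish invertible convolutional pre-inverses (Section 2).
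2. We prove Table 1 for all datasets, which gives a sharp failure threshold for $A^+$ (Section 3.1).
3. We bound the gain available from any linear pre-inverse, and nearly attain the bound for $r\ge s^{4\eta}$ (Section 3.2).
4. We construct a training set on which, after $A^\top$ or $B_\lambda$, no network with a moderate Lipschitz constant matches the LE-MMSE formula (Section 4).

## 2. Unconstrained estimator and the noise term

All pre-inverses in Table 1 are invertible, so they leave the unconstrained MMSE estimator unchanged. Their differences come from locality alone.

Write $Q_ny=(By)[n+\omega_r]$. Nguyen et al. attribute the weakness of $A^+$ to a large trace of $\mathrm{Cov}_{n',n}=Q_n^+Q_{n'}Q_{n'}^\top Q_n^{+\top}$. For convolutions, this trace is constant.

**Proposition 2.1.** *If $B$ is an invertible circular convolution and $2r+1\le L$, then $\operatorname{Tr}\mathrm{Cov}_{n',n}=(2r+1)^2$ for all $n,n'$.*

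*Proof.* We have $Q_{n'}Q_{n'}^\top=Q_nQ_n^\top$. So $\mathrm{Cov}_{n',n}=Q_n^+Q_n$, an orthogonal projector of rank $(2r+1)^2$. ∎

What $B$ changes is the row space of $Q_n$. The task is to find which blurred signals this space captures.

## 3. Effective receptive fields

### 3.1 Physics-agnostic and physics-aware estimators

**Theorem 3.1.** *Assume Definition 1.2 and let $(B,\rho,\Delta)$ be a row of Table 1. For every dataset,*
$$\mathcal R_I(\rho+\Delta)-\varepsilon\ \le\ \mathcal R_B(r)\ \le\ \mathcal R_I(\rho-\Delta)+\varepsilon .$$
*More strongly, $(By)[\omega_r]$ can be simulated from $y[\omega_{\rho+\Delta}]$, and $y[\omega_{\rho-\Delta}]$ can be simulated from $(By)[\omega_r]$. The simulations are randomized maps that do not depend on $x$. Their total variation error is negligible, uniformly over $x\in[0,1]^N$.*

*The same holds for rectangular patches, with $r\mapsto\rho$ applied to each half-side.*

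The proof is in Appendices A and B. Since the simulations hold image by image, the comparison applies to any image distribution, including a test distribution.

**Corollary 3.2 (Threshold for the pseudo-inverse).** *In the same regime:*

- *If $r<s^2\ln4-s^{2/3+\eta}$, then on every dataset, no local equivariant map applied to $A^+y$ improves on the best constant by more than $\varepsilon$.*
- *If $\mathcal D$ consists of the black image and the white image, then $\mathcal R_{A^+}(r)\ge\frac14-\varepsilon$ in that range, while $\mathcal R_{A^+}(r)\le\varepsilon$ for $r\ge s^2\ln4+2s^{2/3+\eta}$.*

*Proof.* In the first range, $\rho+\Delta<0$. In the second, $\rho-\Delta\ge s^{2/3}$, and thresholding the patch average of $y$ has negligible error. ∎

By contrast, one pixel of $A^\top y$ separates black from white, because its noise has standard deviation $O(\sigma/s)$.

Table 1 also shows that $B_\lambda$ has the same effective radius as $A^\top$ for every admissible $\lambda$. Within the margin, its benefit comes entirely from the factor $A^\top$.

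### 3.2 Arbitrary pre-inverses

**Theorem 3.3.** *Assume Definition 1.2.*

1. *For each $r$ there are an image size $L\le2s^{6K}$ and a dataset such that*
$$\mathcal R_I\big(3s^{1+2\eta}(r+1)\big)\le\varepsilon,\qquad \inf_{B\in\mathbb R^{N\times N}}\mathcal R_B(r)\ge\tfrac1{30}.$$
2. *If $r\ge s^{4\eta}$ and $t=s^{1-\eta}\sqrt r$, then for every dataset*
$$\mathcal R_{A_t}(r)\le\mathcal R_I(s^{1-\eta}r)+\varepsilon .$$

See Appendices C.1 and B.2 for proofs. In part 1, $B$ may depend on the dataset and need not be a convolution.

Thus, when $r$ is a fixed positive power of $s$, the best radius that can be guaranteed is $s^{1+o(1)}r$. It is attained by blurring the data further. All three standard choices fall short of it by a power of $s$.

## 4. Analytical formula and Lipschitz networks

With $B=A^\top$, the LE-MMSE estimator uses measurements far outside its patch. We now determine the Lipschitz constant that a network needs to do the same.

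Let $q_w(j)=(-1)^{\lfloor j/w\rfloor}$, and consider
$$x^\circ[k]=\tfrac12+\tfrac1{20}q_w(k_1)+\tfrac9{20}(-1)^{k_1}.$$
The blur makes the fine stripes negligible. Their phase can be recovered by locating an edge of the square wave.

**Theorem 4.1.** *Assume Definition 1.2. Fix $0<\beta<2$ and $0<\alpha<1$. Let $r=\lfloor s^\beta\rfloor$ and $w=2\lfloor2s\sqrt r\rfloor$, and let $L\le2s^{6K}$ be a multiple of $2w$. Take $\mathcal D=\{x^\circ\}$ and $B\in\{A^\top,B_\lambda\}$. As $s\to\infty$, we have $\mathcal R_B(r)\to0$ and*
$$\inf_{\operatorname{Lip}(f)\le(s^2/r)^{\alpha r}}\ \frac1N\,\mathbb E\|\phi_f(By)-\hat x(y)\|^2\ \longrightarrow\ \frac{81}{400}\big(1-\sqrt\alpha\big).$$

Here $\operatorname{Lip}$ refers to the Euclidean norm on patches. The proof is in Appendix C.2.

Networks with Lipschitz constant $e^{O(r)}$ therefore agree with the formula at less than 7 dB for large $s$. Reaching 25 dB requires a Lipschitz constant above $(s^2/r)^{0.96r}$. These errors are measured on the training distribution itself, so they do not come from evaluation in low-density regions.

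## 5. Discussion and conclusion

**Scope.** The results are asymptotic in the blur width, and the required image size is not optimized. They do not contradict the deconvolution experiments of Nguyen et al., which use $s=1$ and $B\in\{I,A^+\}$. Theorem 3.1 concerns information available in exact arithmetic, and Theorem 4.1 shows that this qualification matters.

**Perspectives.** Our proofs use the separability of the Gaussian. We leave open non-separable blurs, and the best pre-inverse under a stability constraint.

**Conclusion.** For wide Gaussian blurs, choosing a standard pre-inverse amounts to choosing a receptive field. The pseudo-inverse removes about $s^2\ln4$ pixels of radius. The adjoint and the Tikhonov inverse add radius, but a stable network may be unable to use it. Hence the agreement between the LE-MMSE formula and stable networks cannot hold uniformly over blurs, datasets and pre-inverses.

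## References

- E. Basor and H. Widom (2000). On a Toeplitz determinant identity of Borodin and Okounkov. arXiv:math/9909010.
- N. Gottschling, V. Antun, A. Hansen and B. Adcock (2025). The troublesome kernel. *SIAM Review* 67.
- D. Gross and E. Witten (1980). Possible third-order phase transition in the large-$N$ lattice gauge theory. *Phys. Rev. D* 21.
- O. Hansen and E. Torgersen (1974). Comparison of linear normal experiments. *Ann. Statist.* 2.
- M. Kamb and S. Ganguli (2025). An analytic theory of creativity in convolutional diffusion models. ICML.
- H. Karabulut (2006). Distributed Gaussian polynomials as $q$-oscillator eigenfunctions. *J. Math. Phys.* 47; arXiv:0704.3196.
- M. Mariño (2004). Les Houches lectures on matrix models and topological strings. arXiv:hep-th/0410165.
- M.-H. Nguyen, Q.-B. Do, E. Pauwels and P. Weiss (2026). An analytic theory of convolutional neural network inverse problems solvers. arXiv:2601.10334.
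- E. Price and D. Woodruff (2011). $(1+\epsilon)$-approximate sparse recovery. FOCS.
- C. Schuler, H. Burger, S. Harmeling and B. Schölkopf (2013). A machine learning approach for non-blind image deconvolution. CVPR.
- D. Slepian (1978). Prolate spheroidal wave functions, Fourier analysis, and uncertainty V. *Bell Syst. Tech. J.* 57.
- G. Teschl (2000). *Jacobi Operators and Completely Integrable Nonlinear Lattices.* AMS.
- P. Wiegmann and A. Zabrodin (1995). Algebraization of difference eigenvalue equations related to $U_q(sl_2)$. arXiv:cond-mat/9501129.

## A. Mathematical formalism

### A.1 Preliminaries

We write $\mathrm{poly}$ for a quantity bounded by a fixed power of $s$. Vectors and operators are negligible when their $\ell^2$ and operator norms are. The same letter denotes a convolution on $\mathbb Z$, on $\mathbb Z^2$ or on the torus. The orthogonal projector onto $V$ is $\Pi_V$, and $\mathbf 1_R$ is multiplication by the indicator of $|k|_\infty\le R$.

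Let $Dv[k]=v[k+1]-v[k]$. A family of vectors $v\in\ell^2(\mathbb Z)$ is *$u$-smooth* if $\|D^mv\|\le C_mu^{-m}$ for all $m\ge0$. By the Leibniz rule, this property survives multiplication by a function whose $m$-th derivative is $O(u^{-m})$ for each $m\ge0$.

Poisson summation gives, for $t\ge1$,
$$\hat a_t(\theta)=c_t\sum_{j\in\mathbb Z}e^{-t^2(\theta+2\pi j)^2/2},\qquad \tfrac12\le c_t\le1. \tag{1}$$
So $\hat a_s(\pi)$ is negligible, and $Ax$ is $s$-smooth uniformly over $\|x\|\le1$.

With $z=e^{i\theta}$, the Jacobi triple product gives
$$\hat a_s(\theta)=g(z)g(1/z),\qquad g(z)=\prod_{j\ge1}\frac{1+p_jz}{1+p_j},\qquad p_j=e^{-(j-1/2)/s^2}. \tag{2}$$
Note that $\sum_jp_j\le s^2$.

### A.2 Reduction to the plane

Let $B$ be $I$, $A^{-1}$, $B_\lambda$, or $A_t$ with $s\le t\le s^K$. Let $\omega$ be a centered rectangle with half-sides at most $s^{4K}$, and put $V=B\,\ell^2(\omega)\subset\ell^2(\mathbb Z^2)$. Let $x^\flat$ be the periodic extension of $x$, multiplied by $\mathbf 1_{s^{5K}}$.

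**Lemma A.1.** *After a fixed invertible linear map, the law of $(By)[\omega]$ is within negligible total variation of $\mathcal N(\Pi_VAx^\flat,\sigma^2\Pi_V)$. For $h$ supported in $\omega$, the norms of $Bh$ on the torus and on the plane agree up to a factor $1+\varepsilon$.*

*Proof.* The symbol of $B$ is at least $\exp(-Cs^{2K})$ at real frequencies. It is analytic and bounded by $\exp(Cs^{2K})$ for $|\operatorname{Im}\theta|_\infty\le cs^{-2K}$:

- For $I$ and $A_t$, this is immediate from (1).
- For $B_\lambda$, the symbol of $A^2$ moves by at most $\lambda/2$ across the strip.
- For $A^{-1}$, use (2) with $|1+p_jz^{\pm1}|\ge1-e^{-j/4s^2}$ and $-\sum_j\log(1-e^{-j/4s^2})=O(s^2)$.

Hence every unit vector $v\in V$ satisfies
$$|v[k]|\le\exp\big(Cs^{2K}-cs^{-2K}\operatorname{dist}(k,\omega)\big).$$
In particular, its $\ell^1$ norm outside $\omega_{s^{5K}/2}$ is negligible.

Take an orthonormal basis $(v_i)$ of $V$ and extend $y$ periodically. The vector $(\langle v_i,y\rangle)_i$ is an invertible linear function of the patch. It is Gaussian. Since $L\ge s^{6K}$, its mean and covariance differ negligibly from $(\langle v_i,Ax^\flat\rangle)_i$ and $\sigma^2I$. The dimension and $1/\sigma$ are $\mathrm{poly}$, which proves the first claim. The second restates the covariance estimate. ∎

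### A.3 A comparison criterion

Given $\rho$ and $\Delta$, fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Set
$$\psi_c[k]=\chi\big(2(k-c)/\Delta\big)\,\chi\big(2(-k-c)/\Delta\big),\qquad \psi_-=\psi_{\rho-\Delta},\qquad\psi_+=\psi_{\rho+\Delta/2}.$$
Let $\Psi_\pm=\psi_\pm\otimes\psi_\pm$. For rectangles, each axis has its own $\rho$ here and in Appendix B, and nothing else changes.

**Lemma A.2.** *The conclusions of Theorem 3.1 hold for $(B,\rho,\Delta)$ if*
$$(I-\Pi_V)\Psi_-A\quad\text{and}\quad\Pi_V(I-\Psi_+)A\quad\text{are negligible.} \tag{3}$$

*Proof.* Let $\|x\|=1$. The second condition gives $\|\Pi_VAx\|\le\|\mathbf 1_{\rho+\Delta}Ax\|+\varepsilon$.

Put $S=\langle\Psi_-Ax,Ax\rangle\ge\|\Psi_-Ax\|^2$. The first condition gives $S\le\sqrt S\,\|\Pi_VAx\|+\varepsilon$. Therefore
$$\|\mathbf 1_{\rho-\Delta}Ax\|^2\le S\le\|\Pi_VAx\|^2+2\varepsilon.$$

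In both cases we have two projectors satisfying $\|\Pi'Ax\|^2\le\|\Pi Ax\|^2+\varepsilon^2\|x\|^2$ for all $x$, with a new negligible $\varepsilon$. The map $(\Pi Ax,\varepsilon x)\mapsto\Pi'Ax$ therefore extends to a contraction. Its first block is a contraction $J:\operatorname{Im}\Pi\to\operatorname{Im}\Pi'$ with $\|\Pi'A-J\Pi A\|\le\varepsilon$.

Apply $J$ to a sample of $\mathcal N(\Pi Ax^\flat,\sigma^2\Pi)$, and add independent Gaussian noise of covariance $\sigma^2(\Pi'-JJ^\top)$. The result has covariance $\sigma^2\Pi'$. Its mean differs negligibly from $\Pi'Ax^\flat$, because $\|x^\flat\|\le\mathrm{poly}$. With Lemma A.1, this gives both simulations.

Since $A$ and $B$ commute with translations, $\mathcal R_B(r)$ is the Bayes risk for estimating $x[0]$ from $(By)[\omega_r]$, where $x$ is a uniformly shifted sample of $\mathcal D$. Estimates may be clipped to $[0,1]$, so the loss is bounded. The simulations then imply the risk inequalities. ∎

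For separable $B$, it suffices to check (3) in one dimension and take tensor products.

## B. Effective radii

### B.1 The pseudo-inverse

Work on $\mathbb Z$, with $V=A^{-1}\ell^2([-r,r])$, $\rho=r-s^2\ln4$ and $\Delta=s^{2/3+\eta}$.

**Factorization.** Let $U$ be the unitary convolution with symbol $U(z)=\sum_kU[k]z^k=g(z)/g(1/z)$. By (2), the symbol of $A^{-1}$ is
$$U(z)\,g(z)^{-2}=U(z)^{-1}g(1/z)^{-2}.$$
Both $g$ and $1/g$ are analytic near the closed unit disc, so $g(z)^{-2}$ maps $\ell^2([-r,\infty))$ onto itself. The reflected statement holds for $g(1/z)^{-2}$. Thus
$$V=V_+\cap V_-,\qquad V_+=U\ell^2([-r,\infty)),\qquad V_-=U^{-1}\ell^2((-\infty,r]).$$

**On smooth vectors, $U$ moves supports by $s^2\ln4$.** The function $\log U(e^\zeta)$ is odd, analytic and $O(s^2)$ on $|\zeta|\le1$. By Cauchy's estimates, on $|\zeta|\le\frac12$,
$$\log U(e^\zeta)=\tau\zeta+\gamma(\zeta),\qquad|\gamma^{(m)}(\zeta)|\le C_ms^2|\zeta|^{\max(3-m,0)}. \tag{4}$$
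Comparison with an integral gives
$$\tau=2\sum_{j\ge1}\frac{p_j}{1+p_j}=2s^2\int_0^\infty\frac{du}{1+e^u}+O(1)=s^2\ln4+O(1).$$

Let $\xi=s^{-2/3}$, so that $\xi\Delta=s^\eta$. Let $\chi_0$ be a smooth compactly supported function equal to $1$ near $0$. If $v$ is $\Delta$-smooth, multiplying $\hat v(\theta)$ by $\chi_0(\theta/\xi)$ changes $v$ negligibly.

By (4), the $m$-th derivative of $\chi_0(\theta/\xi)e^{\gamma(i\theta)}$ is $O(\xi^{-m})$. Integration by parts bounds the kernel of $\chi_0(\theta/\xi)U(e^{i\theta})$ by $C_m\xi(\xi|k-\tau|)^{-m}$. Consequently,
$$U^{\pm1}v\ \text{ is negligible outside }\ \operatorname{supp}v\pm\tau+[-\Delta/4,\Delta/4]. \tag{5}$$

**Second condition in (3).** For unit $x$, the vector $(1-\psi_+)Ax$ is a sum of two $\Delta$-smooth vectors, supported in $k\ge\rho+\Delta/2$ and in $k\le-\rho-\Delta/2$. By (5), the first has negligible projection on $V_-$ and the second on $V_+$. Both spaces contain $V$.

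**First condition in (3).** We may assume $\rho\ge\Delta/2$, since otherwise $\psi_-=0$. By (5), the vector $v=\psi_-Ax$ is at negligible distance from each of $V_+$ and $V_-$. It remains to pass to their intersection.

The cosine of the angle between $V_+^\perp$ and $V_-^\perp$ is
$$\|\mathbf 1_{\{k>r\}}U^2\mathbf 1_{\{k<-r\}}\|\le\sum_{k>2r}|U^2[k]|.$$
On a circle $|z|=R>1$, the ratio $|1+p_jz|^2/|1+p_j/z|^2$ increases with $\cos\arg z$. Indeed, its derivative has the sign of $(R-1/R)(1-p_j^2)$. So $|U(z)|\le U(|z|)$.

Cauchy's bound on $|z|=e^\xi$, together with (4), gives $|U^2[k]|\le Ce^{-\xi(k-2\tau)}$. Since $r-\tau\ge\Delta/2-O(1)$, the cosine is negligible, and in particular at most $\frac12$.

Hence $V^\perp=V_+^\perp+V_-^\perp$, and $\|h_++h_-\|^2\ge\frac12(\|h_+\|^2+\|h_-\|^2)$ for $h_\pm\in V_\pm^\perp$. By duality,
$$\operatorname{dist}(v,V)^2\le2\operatorname{dist}(v,V_+)^2+2\operatorname{dist}(v,V_-)^2\le\varepsilon .$$
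This proves the first row of Table 1. ∎

### B.2 Gaussian pre-inverses

Let $s\le t\le s^K$, $g_n[k]=e^{-(k-n)^2/2t^2}$ and $V=\operatorname{span}\{g_n:|n|\le r\}$. Put
$$\rho=\rho_t(r),\qquad\kappa=e^{(r+1/2)/t^2},\qquad\mu=1-\kappa^{-1},\qquad \ell=(t^2/\sqrt\mu)^{1/3}.$$
Since $1/(4t^2)\le\mu\le1$, we have $t^{2/3}\le\ell\le2t$.

**Lemma B.1.** *Suppose $\sqrt s\le u\le\ell$ and $cs^\eta\ell^3/u^2\le\Delta\le t^2$, for a fixed $c>0$.*

1. *The operator $\Pi_V(I-\mathbf 1_{\rho+\Delta/2})$ is negligible.*
2. *If $v$ is $u$-smooth and supported in $|k|\le\rho-\Delta/2$, then $(I-\Pi_V)v$ is negligible.*

*Proof.* Consider the self-adjoint operator
$$Hv[k]=v[k]-\tfrac12\big(v[k+1]+v[k-1]\big)+W(k)v[k],\qquad W(k)=\kappa^{-1}\cosh(k/t^2).$$
The definition of $\rho$ gives $W(\rho)=1+\mu$ and $W'(\rho)=2/\ell^3$.

**$V$ is the bottom spectral subspace of $H$.** From $e^{\pm k/t^2}g_n[k]=e^{(\pm n+1/2)/t^2}g_{n\pm1}[k]$, we obtain
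$$(H-I)g_n=-\tfrac12\big(1-e^{(n-r)/t^2}\big)g_{n+1}-\tfrac12\big(1-e^{-(n+r)/t^2}\big)g_{n-1}. \tag{6}$$
The outward coefficients vanish at $n=\pm r$. So $V$ is invariant and is spanned by $2r+1$ eigenvectors.

Since $W\to+\infty$, the spectrum consists of simple eigenvalues $E_0<E_1<\cdots$. By Sturm's oscillation theorem, the eigenvector of $E_j$ has exactly $j$ sign changes (Teschl, 2000, Chapter 4). A vector of $V$ is $e^{-k^2/2t^2}$ times a Laurent polynomial in $e^{k/t^2}$ with exponents in $[-r,r]$. It has at most $2r$ sign changes. Thus $V$ corresponds exactly to $E_0,\dots,E_{2r}$.

**Its top eigenvalue.** The matrix in (6) is similar to a symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $c_n>0$, $-r\le n<r$, where
$$4c_n^2=\mu^2-\frac2\kappa\Big(\cosh\frac{n+1/2}{t^2}-1\Big).$$
This gives $E_{2r}\le1+\mu$.

Let $d=\lfloor t\sqrt\mu\rfloor$. Then $d\le r$, because $t^2\mu\le r+\frac12$. For $-d\le n<d$,
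$$2c_n\ge\mu-\frac{2d^2}{\mu t^4}\ge\mu-\frac2{t^2}.$$
The principal submatrix indexed by $[-d,d]$ therefore has top eigenvalue at least $(\mu-2/t^2)\cos\frac\pi{2d+2}\ge\mu-4/t^2$. Hence
$$W(\rho)-4/t^2\le E_{2r}\le W(\rho). \tag{7}$$

**Part 1.** Put $\delta=\Delta/(2\ell^3)\le\frac12$ and $k_0=\lceil\rho+\Delta/4\rceil$. By (7) and convexity of $W$, each unit eigenvector $v\in V$ satisfies
$$|v[k+1]|+|v[k-1]|\ge2(1+\delta)|v[k]|\qquad(k\ge k_0).$$
Define $b>0$ by $\cosh b=1+\delta$, so that $b\ge\sqrt\delta$. The maximum principle gives $|v[k]|\le e^{-b(k-k_0)}$ for $k\ge k_0$. Moreover,
$$b\Delta\ge(\Delta/\ell)^{3/2}/\sqrt2\ge c's^{3\eta/2}.$$
Summing over both tails and the $2r+1$ eigenvectors proves part 1.

**Part 2.** We may assume $\Delta\le2\rho$. Together with $\Delta\le t^2$, this gives $W'(\rho-\Delta/4)\ge c'W'(\rho)$. By (7), for real $|n|\le\rho-\Delta/4$,
$$H-W(n)\ \ge\ c'\Delta/(2\ell^3)-4/t^2\ \ge\ c''s^\eta u^{-2}\quad\text{on }V^\perp. \tag{8}$$

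A smooth partition of unity splits $v$ into polynomially many $u$-smooth pieces $v_n$, each supported in an interval $[n-u,n+u]$. Since $\Delta\ge cs^\eta u$, we may assume $|n|+2u\le\rho-\Delta/4$.

On $[n-2u,n+2u]$ we have $|W'|\le2u^{-3}$. For $m\ge2$ we also have $|W^{(m)}|\le2t^{-2m}\le C_mu^{-2-m}$. So $u^2(W-W(n))$ has $m$-th derivative $O(u^{-m})$ there, for every $m\ge0$.

It follows that $u^2(H-W(n))$ preserves $u$-smoothness on this interval, while enlarging supports by one pixel. For each fixed $m$ and large $s$,
$$\|(H-W(n))^mv_n\|\le C_mu^{-2m}.$$
Since $\Pi_V$ commutes with $H$, (8) gives $\|(I-\Pi_V)v_n\|\le C_m's^{-\eta m}$. Summing over the pieces proves part 2. ∎

**The adjoint.** Take $t=s$, $u=\ell\le2s$ and $\Delta=s^{1+\eta}$. The vector $\psi_-Ax$ is $s$-smooth, hence $u$-smooth. Lemma B.1 gives (3), which proves the second row of Table 1. ∎

**Proof of Theorem 3.3, part 2.** Here $\ell^3\sim s^{3-3\eta}r$, so $\ell\ge s$. Take $u=s$ and $\Delta=s^{1-2\eta}r\ge s$. Lemma B.1 again gives (3). Finally, $\rho-\Delta\sim2s^{1-\eta}r$, and $\mathcal R_I$ is nonincreasing. ∎

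### B.3 The Tikhonov inverse

Work on $\mathbb Z^2$, with $\rho=\rho_s(r)$, $\Delta=s^{1+\eta}$, $M=A^2+\lambda I$ and $V=A\ell^2(\omega_r)$. The space for $B_\lambda$ is $V_\lambda=M^{-1}V$. We apply Lemma B.1 on each axis, with $\Delta/2$ in place of $\Delta$.

By (1), the partial derivatives of order $m$ of the symbol of $M$ satisfy
$$|\partial^m\hat M|\le C_m(s\log s)^m\hat M.$$
For $|\theta|_\infty\le(\log s)/s$, this follows by differentiating the Gaussian. Elsewhere in $[-\pi,\pi]^2$, derivatives of positive order are negligible, while $\hat M\ge s^{-K}$.

Therefore $|\partial^m(1/\hat M)|\le C_m(s\log s)^m/\lambda$. Integration by parts shows that the kernel of $M^{-1}$ has negligible $\ell^1$ norm outside $\omega_{\Delta/4}$. The same holds for $A^2$.

Let $\|x\|=1$ and $v=(I-\Psi_+)Ax$. Then $M^{-1}v$ is negligible on $\omega_{\rho+\Delta/4}$. Part 1 of Lemma B.1 gives
$$\|\Pi_{V_\lambda}v\|=\sup_{0\ne h\in V}\frac{|\langle h,M^{-1}v\rangle|}{\|M^{-1}h\|}\le2\|\Pi_VM^{-1}v\|\le\varepsilon .$$

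Now let $v=\Psi_-Ax$. We have $\operatorname{dist}(v,V_\lambda)\le\lambda^{-1}\operatorname{dist}(Mv,V)$. In terms of one-dimensional operators,
$$Mv=(A^2\psi_-A)^{\otimes2}x+\lambda(\psi_-A)^{\otimes2}x .$$
Truncate the kernel of $A^2$ at distance $\Delta/4$, at negligible cost. Each one-dimensional factor then maps unit vectors to $s$-smooth vectors supported in $|k|\le\rho-\Delta/4$. By part 2 of Lemma B.1, $\operatorname{dist}(Mv,V)$ is negligible.

This proves (3) for $V_\lambda$ and completes the proof of Theorem 3.1. ∎

## C. Proofs for the two constructions

Both constructions use the fact that a blurred edge determines its position. For an integer $w\ge s^{1+\eta}$ and $j\not\equiv0\pmod{2w}$,
$$\sum_{|k|\le s}|Aq_w(k+j)-Aq_w(k)|^2\ge c/s. \tag{9}$$

To see this, take $|j|\le w$ and ignore negligible errors. On $[-w/2,w/2]$, the function $Aq_w$ is an increasing blurred step. Its increments are at least $c/s$ on $|k|\le s+1$, which settles the case $|j|\le w/4$. For larger $|j|$, the shifted function is nonincreasing on $[-s,s]$. The two functions then differ by at least a constant throughout $[-s,-s/2]$ or throughout $[s/2,s]$.

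### C.1 Proof of Theorem 3.3, part 1

Let $w=\lceil s^{1+\eta}\rceil$, $d=\lceil(r+1)s^\eta\rceil$ and $p=2dw\le3s^{1+2\eta}(r+1)$. Choose a multiple $L$ of $p$ in $[s^{6K},2s^{6K}]$. Label tiles of side $2w$ by
$$i(k)=\big(\lfloor k_1/2w\rfloor,\lfloor k_2/2w\rfloor\big)\bmod d.$$
The dataset contains one image for each $b\in\{\pm1\}^{\mathbb Z_d^2}$ and $J\in\mathbb Z_d^2$:
$$x[k]=\frac12+\frac{q_{dw}(k_1)+q_{dw}(k_2)+\big(b_{i(k)}+\mathbf 1_{\{i(k)=J\}}\big)q_w(k_1)q_w(k_2)}{16}+\frac{b_J(-1)^{k_1}}4 .$$
These images are distinct, $p$-periodic, and take values in $[0,1]$.

**Radius $p$ suffices when $B=I$.** Average the patch centered at $n$ over $p$ consecutive values of $k_2$. Up to negligible bias, the result is a shift of $\frac12+\frac1{16}Aq_{dw}$ in white noise of variance $\sigma^2/p$.

By (9), distinct shifts are at squared distance at least $cp/(s\sigma^2)\ge cs^\eta$ in units of the noise variance. Maximum likelihood recovers $n_1\bmod p$ with negligible error probability. The same argument recovers $n_2\bmod p$.

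Next, average $y$ over the central square of side about $w/2$ in the first quadrant of each tile. Up to a known offset and scale, this gives $b_i+\mathbf 1_{\{i=J\}}$ with negligible bias and noise $O(\sigma/w)$. Rounding recovers $b$ and $J$, and hence $x[n]$, with negligible error probability.

**Radius $r$ fails for every $B$.** Fix a pixel $n$. Its patch is equivalent to $Qy$, where $Q$ has at most $(2r+1)^2$ orthonormal rows.

Deleting the last term of $x$ changes the law of $y$ negligibly, because $L\hat a_s(\pi)/\sigma$ is negligible. The remaining image has the form $x_J+Xb$, where $x_J$ depends only on $J$, the matrix $X$ is fixed, and $\|Xb\|\le L$.

Reveal $J$ to the estimator. The observation reduces to $Z=Q(AXb+e)$, and $(b,Z)$ is independent of $J$. Independence of the bits and the capacity of the Gaussian channel give
$$\sum_iI(b_i;Z)\le I(b;Z)\le\tfrac12(2r+1)^2\log(1+L^2/\sigma^2)=o(d^2).$$

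Pinsker's inequality gives $\mathbb E\big[\mathbb E[b_i|Z]^2\big]\le2I(b_i;Z)$. Averaging over $J$ yields $\mathbb E\operatorname{Var}(b_J|Z,J)=1-o(1)$.

Given $J$, the target has the form $x[n]=\text{const}\pm b_{i(n)}/16\pm b_J/4$. By the triangle inequality in $L^2$, its minimum mean square error is at least
$$\big(\tfrac14-\tfrac1{16}\big)^2-o(1)>\tfrac1{30}.$$
This holds uniformly in $n$ and $B$. ∎

### C.2 Proof of Theorem 4.1

The statement does not involve $\eta$, so take $\eta<\min(1,\beta)/4$. Put $\nu=81/400$ and $\Delta=s^{1+\eta}=o(w)$. Call the lines $k_1\in w\mathbb Z$ edges. For fixed $\alpha'\in(0,1]$,
$$\rho_s(\lfloor\alpha'r\rfloor)\pm\Delta=(\sqrt{\alpha'}+o(1))\,w/2. \tag{10}$$

**An agnostic estimator.** Consider a patch of $y$ with half-sides $R_1,R_2\ge\Delta$. Call a shift of $x^\circ$ *near* if an edge lies within $R_1-s-1$ of the center.

By (9), the mean patch of a near shift is at squared distance at least $cR_2/s\ge cs^\eta$ from that of every other shift. So, with negligible failure probability, maximum likelihood over the $2w$ shifts identifies a near shift exactly and never reports one falsely.

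If the shift is not near, the average of $y$ over $\omega_s$ determines $q_w$ at the center. Outputting $\frac12+\frac1{20}q_w$ then costs $\nu$. The overall risk is at most
$$\nu(1-2R_1/w)_++o(1). \tag{11}$$

Theorem 3.1, (10) and (11) give $\mathcal R_B(r)\to0$. The LE-MMSE estimator is an orthogonal projection, so
$$\tfrac1N\mathbb E\|\phi_f(By)-\hat x(y)\|^2=\tfrac1N\mathbb E\|\phi_f(By)-x^\circ\|^2-\mathcal R_B(r).$$
It therefore suffices to find the least risk under the Lipschitz constraint. We may clip $f$ to $[0,1]$.

**Lower bound.** Fix $\alpha<\alpha'<1$. Let $r'=\lfloor\alpha'r\rfloor$ and $\omega'=[-r',r']\times[-r,r]$.

Take two pixels, adjacent in the $k_1$ direction, at distance more than $\rho_s(r')+2\Delta$ from every edge. Let $x^0,x^1$ be the shifts of $x^\circ$ centered at them, and put $z=A(x^0-x^1)$. Then $|x^0[0]-x^1[0]|=9/10$, while $z$ is negligible on $|k_1|\le\rho_s(r')+\Delta$. By Theorem 3.1, the two laws of $(By)[\omega']$ are at negligible total variation distance.

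Let $z'$ be the orthogonal projection of $z$ onto the row space of $y\mapsto(By)[\omega']$. The distance just bounded equals that between $\mathcal N(0,1)$ and $\mathcal N(\|z'\|/\sigma,1)$. So $Ax^0-z'+e$ has the law of $Ax^0+e$, up to negligible total variation. Moreover, $B(z-z')$ vanishes on $\omega'$.

We show that $B(z-z')$ is tiny on all of $\omega_r$. Fix $|k_2|\le r$. Since $B=A$ or $B=AM^{-1}$,
$$B(z-z')[j,k_2]=F(j),\qquad F(\zeta)=\sum_{k\in\mathbb Z}c_ke^{-(\zeta-k)^2/2s^2},\qquad|c_k|\le\mathrm{poly}.$$
The function $F$ is entire and vanishes at $-r',\dots,r'$. On $|\zeta|=s\sqrt r$ it is bounded by $\mathrm{poly}\cdot e^{r/2}$. Apply the maximum principle to $F(\zeta)/\prod_{|i|\le r'}(\zeta-i)$. For $|j|\le r$, this gives
$$|F(j)|\le\mathrm{poly}\cdot e^{r/2}\Big(\frac{2r}{s\sqrt r-r}\Big)^{2r'+1}=(r/s^2)^{(\alpha'+o(1))r}.$$

If $\operatorname{Lip}(f)\le(s^2/r)^{\alpha r}$, the outputs at pixel $0$ on $Ax^0-z'+e$ and on $Ax^1+e$ thus differ negligibly. The targets differ by $9/10$, so the two mean square errors average to at least $\nu-o(1)$.

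By (10), disjoint pairs of this kind cover a fraction $1-\sqrt{\alpha'}-o(1)$ of the pixels. Letting $\alpha'\downarrow\alpha$ proves the lower bound.

**Upper bound.** Fix $0<\alpha'<\alpha$. Let $f$ be the posterior mean of $x[0]$ given $By$ on the rectangle with half-sides $r'=\lfloor\alpha'r\rfloor$ and $r''=\lfloor\sqrt r\rfloor$. Since $\eta<\beta/4$, we have $\rho_s(r'')-\Delta\ge\Delta$. Theorem 3.1, (10) and (11) bound the risk of $f$ by $\nu(1-\sqrt{\alpha'})+o(1)$.

It remains to bound $\operatorname{Lip}(f)$. In orthonormal coordinates $Qy$ of the row space, the gradient of the posterior mean is $\sigma^{-2}\operatorname{Cov}(x[0],QAx\mid Qy)$. Its norm is at most $L/\sigma^2$. Hence
$$\operatorname{Lip}(f)\le\mathrm{poly}\cdot\sup_h\frac{\|h\|}{\|Bh\|},$$
where $h\ne0$ is supported in the rectangle. By Lemma A.1 we may compute on the plane. There $\|Bh\|\ge\|Ah\|/2$, and the supremum for $A$ is a product over the two axes.

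So let $h$ be supported in $[-m,m]$, with $1\le m\le s^2$. Put $\theta_0=\sqrt m/s$ and $\delta=\theta_0/(2m+1)$. Lagrange interpolation at the points $e^{i(\theta+j\delta)}$, $0\le j\le2m$, gives
$$\|h\|\le\sup|\hat h|\le\frac{(2\pi/\delta)^{2m}}{(2m)!}\max_j|\hat h(\theta+j\delta)|\le(C/\theta_0)^{2m}\max_j|\hat h(\theta+j\delta)|.$$
Square this inequality and average over $\theta\in[0,\delta]$. By (1), $\hat a_s\ge\frac12e^{-m/2}$ on $[0,\theta_0]$. We obtain
$$\|h\|\le\mathrm{poly}\cdot(Cs^2/m)^m\|Ah\|.$$

Taking $m=r'$ and $m=r''$ yields $\operatorname{Lip}(f)\le(s^2/r)^{(\alpha'+o(1))r}$, so $f$ meets the constraint for large $s$. Letting $\alpha'\uparrow\alpha$ completes the proof. ∎
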